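# Private Computation with Side Information: An Exact Criterion for Individual Privacy and the Asymptotic Capacity for Joint Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-server Private Computation. A server holds $K$ messages, and a user wants a linear combination of $D$ of them. The user already knows $M$ other messages (uncoded side information) or one linear combination of them (coded side information).

Under individual privacy, Heidarzadeh and Sprintson stated that the capacity is always $1/n$, where $n=\lceil K/(M+D)\rceil$. We show that this statement fails for some parameters, and we determine exactly when it holds. Put $r=K-(n-1)(M+D)$. Over sufficiently large fields, the capacity is $1/n$ if and only if $r\lceil D/(r+(n-1)M)\rceil\le M+D$. Otherwise no protocol, linear or not, has rate above $1/(n+1)$. For $D<5M$ and field size at least $7$, we obtain the capacity for every $K$.

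Under joint privacy, we prove that for fixed $M,D$ the capacity is $(1+o(1))(\lfloor M/D\rfloor+1)/K$, for every field and both types of side information. With uncoded side information, we find the exact capacity when $D$ divides $M$ and both $K$ and the field are large. We also disprove the conjecture that the two types of side information always have the same capacity under joint privacy.

## I. Introduction

In Private Computation (PC), a user downloads a linear combination of messages from a remote database without revealing which combination it is [3]. We consider the single-server version of [1], [2], in which only the identities of the combined messages are sensitive. They may be protected one at a time (*Individually-Private Computation*, IPC) or as a set (*Jointly-Private Computation*, JPC). The user has uncoded Side Information (SI) or Coded Side Information (CSI). For a demand consisting of one message, these problems become private information retrieval with side information, solved in [4], [5].

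The main result of Heidarzadeh and Sprintson [1, Theorems 1 and 2] states that IPC-SI and IPC-CSI have capacity $\lceil K/(M+D)\rceil^{-1}$ for all parameters. The later paper [6] quotes this formula for $M\ge1$. For $M=0$, it proves the formula when $K \bmod D$ is zero or divides $D$. The other cases with $M=0$ are listed as open in [7].

For JPC-SI, the Partition-and-Code with Interference Alignment (PC-IA) protocol of [2] gives a lower bound on the capacity. In [1] this bound is extended to JPC-CSI under a divisibility condition. It is tight for $D=1$ and for $M=0$ (see [4], [5], [8]), and [1] reports tightness in some small cases. That paper asks whether the bound is always tight [1, Remark 5], and conjectures that JPC-SI and JPC-CSI have equal capacities [1, Remark 6]. We know of no later resolution of either question.

### A. Main Contributions

For individual privacy, we give a necessary and sufficient condition for the formula of [1] to hold over large fields. When the condition fails, the download grows by at least one full message. This happens for every $M$ once $D\ge3M+3$, for a suitable $K$. When the condition holds, a new protocol attains the formula, including at parameters where the protocol of [1] is undefined. The same construction matches our converse for all $K$ when $D<5M$ and the field size is at least $7$.

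For joint privacy with $M,D$ fixed, we prove a converse for arbitrary protocols that is asymptotically tight in $K$. When $D\ge2$ divides $M$ and $K$ is large, we show that no protocol beats PC-IA. Nevertheless, both questions of [1] have negative answers. Coded side information can be strictly worse than uncoded side information, and PC-IA can be beaten when $1\le M<D$, the field is fixed, and $K$ is large.

## II. Problem Formulation

We use the model of [1], with bold letters for random variables. Let $q$ be a prime, $D\ge1$, $M\ge0$, and
$$T\triangleq M+D\le K,\qquad \mathcal K\triangleq\{1,\dots,K\}.$$
The messages $\mathbf X_1,\dots,\mathbf X_K$ are independent and uniform over $\mathbb F_{q^\ell}$. Each has entropy $L=\ell\log_2q$.

The pair $(\mathbf W,\mathbf S)$ is uniform over disjoint subsets of $\mathcal K$ of sizes $D$ and $M$. The *demand* is $Z=\sum_{i\in W}v_iX_i$. The *side information* is $X_S$ in the SI settings, and $Y=\sum_{i\in S}u_iX_i$ in the CSI settings. The coefficients are independent and uniform over $\mathbb F_q^\times$.

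From $W$, $S$, the coefficients and private randomness, all independent of the messages, the user forms a query $\mathbf Q$. The answer $\mathbf A$ is a function of the query and the messages. *Recoverability* means that the user can compute $Z$ without error from the answer and what the user already knows. Every query $Q$ of positive probability must satisfy one of the following.

* *Individual privacy:* $\Pr(i\in\mathbf W\mid\mathbf Q=Q)=D/K$ for all $i\in\mathcal K$.
* *Joint privacy:* given $\mathbf Q=Q$, the set $\mathbf W$ is uniform over the $D$-subsets of $\mathcal K$.

The *rate* is $L/H(\mathbf A)$. The *capacity*, for a given $q$, is the supremum of the rates. We call its reciprocal the *download cost*, and denote it by $\Delta_{\text{IPC-SI}}$, $\Delta_{\text{IPC-CSI}}$, $\Delta_{\text{JPC-SI}}$ or $\Delta_{\text{JPC-CSI}}$. A user who knows $X_S$ can form $Y$, so each SI cost is at most the corresponding CSI cost. All results below hold for every $\ell$.

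## III. Main Results

We begin with one tool for converses and one for achievability.

Fix a protocol and a query $Q$, and condition on $\mathbf Q=Q$. A pair $(W,E)$ is *feasible* if $(\mathbf W,\mathbf W\cup\mathbf S)=(W,E)$ has positive probability. Under either privacy condition, every index lies in $W$ for some feasible pair. A *chain* is a sequence of feasible pairs $(W_1,E_1),\dots,(W_k,E_k)$ such that
$$W_l\not\subseteq E_1\cup\dots\cup E_{l-1}\quad\text{for all } l.$$
Subsequences of chains are chains. A chain whose sets $E_l$ do not cover $\mathcal K$ can be extended. For $B\subseteq\mathcal K$, define
$$g(B)\triangleq H(\mathbf A\mid\mathbf X_{\mathcal K\setminus B},\mathbf Q=Q)/L,\qquad h\triangleq g(\mathcal K).$$
Since $H(\mathbf A)\ge H(\mathbf A\mid\mathbf Q)$, a lower bound on $h$ for every query is a lower bound on the download cost.

The next lemma is the argument behind the converse of [1], a form of the acyclic bound in index coding [9].

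**Lemma 1 (A Necessary Condition).** *The function $g$ is nondecreasing and submodular, and $g(\{i\})=1$ for all $i$. If $(W,E)$ is feasible, $i\in W$ and $B\cap E=\emptyset$, then*
$$g(B\cup\{i\})=g(B)+1.\tag{1}$$
*If $B$ is disjoint from all sets of a chain of length $k$, then $g(B)\le h-k$. In particular, $h\ge k$.*

*Proof:* We have $g(\emptyset)=0$, and for $i\notin B$,
$$g(B\cup\{i\})-g(B)=1-H(\mathbf X_i\mid\mathbf A,\mathbf X_{\mathcal K\setminus(B\cup\{i\})})/L .$$
This is nonnegative and nonincreasing in $B$. Under the hypotheses of (1), the conditioning determines the demand and hence $\mathbf X_i$. This proves (1), and $B=\emptyset$ gives $g(\{i\})=1$. For a chain, put $B_l=\mathcal K\setminus(E_1\cup\dots\cup E_l)$. By (1) and monotonicity, $g(B_{l-1})\ge g(B_l)+1$. Summing over $l$ finishes the proof. ∎

The second lemma is the usual randomization of a code by permuting and scaling its coordinates; compare [1], [6], [7].

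**Lemma 2 (A Sufficient Condition).** *Let $\mathcal C\subseteq\mathbb F_q^K$ be a linear code of dimension $k$. Let $(\mathbf y,\mathbf W_0)$ be a random pair consisting of a codeword of weight $T$ and a $D$-subset of its support. If $\Pr(i\in\mathbf W_0)=D/K$ for all $i$, then $\Delta_{\text{IPC-CSI}}\le k$. If $\mathbf W_0$ is uniform, then $\Delta_{\text{JPC-CSI}}\le k$. In the SI settings, weight at most $T$ suffices.*

*Proof:* Fix a $k\times K$ generator matrix $\Gamma$ and use the following protocol.

*Step 1:* The user draws $(y,W_0)$ and takes an $M$-set $S_0$, disjoint from $W_0$, with $\operatorname{supp}(y)\subseteq W_0\cup S_0$. The user draws a uniform permutation $\pi$ of $\mathcal K$ subject to $\pi(W_0)=W$ and $\pi(S_0)=S$. The user then draws a uniform $\mu\in(\mathbb F_q^\times)^K$ subject to $\mu_iy_i=v_{\pi(i)}$ on $W_0$ and, for CSI, $\mu_iy_i=u_{\pi(i)}$ on $S_0$. The query is $(\pi,\mu)$.

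*Step 2:* The server returns $\Gamma\cdot(\mu_iX_{\pi(i)})_{i\in\mathcal K}$, which has entropy $kL$.

*Step 3:* The user computes $\sum_iy_i\mu_iX_{\pi(i)}$ and subtracts the known terms indexed by $S_0$.

Given $(y,W_0,S_0)$, the query is uniform, because $(\mathbf W,\mathbf S)$ and the coefficients are uniform. So the query is independent of $\mathbf W_0$. Privacy follows from $\mathbf W=\pi(\mathbf W_0)$. ∎

### A. IPC-SI and IPC-CSI

Define
$$n\triangleq\Big\lceil\frac KT\Big\rceil,\qquad r\triangleq K-(n-1)T,\qquad \tau\triangleq\Big\lceil\frac{D}{r+(n-1)M}\Big\rceil .$$
Note that $1\le r\le T$ and $r+(n-1)M=K-(n-1)D$.

**Theorem 1.** *Let $\Delta$ be either $\Delta_{\text{IPC-SI}}$ or $\Delta_{\text{IPC-CSI}}$.*

*(a) If $\tau r\le T$ and $q>\tau$, then $\Delta=n$.*

*(b) If $\tau r>T$, then $\Delta\ge n+1$ for every $q$. If also $q\ge K$, then $\Delta\le n-1+\lceil r/(\lfloor M/2\rfloor+1)\rceil$.*

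*(c) For given $M,D$, the inequality $\tau r\le T$ holds for all $K\ge T$ if and only if $D\le3M+2$.*

**Theorem 2.** *Let $D<5M$ and $q\ge7$. For every $K\ge T$, the capacity of both IPC-SI and IPC-CSI is $1/n$ if $\tau r\le T$, and $1/(n+1)$ otherwise.*

The converse of [1] uses only that each index has positive probability of being demanded. Ours uses the value $D/K$ of that probability, together with an argument modeled on basis exchange in matroids. Both theorems are proved in Section IV.

**Remark 1.** Theorem 1(b) contradicts Theorems 1 and 2 of [1] as stated. The converse in [1] is correct, and the gap is in the protocol. For $M\ge1$ and $r<D-M$, the number $\beta$ that the protocol uses as a probability is negative. Theorem 1 decides at which of these parameters another protocol can reach the claimed rate.

**Remark 2.** If $K\ge nD$, then $\tau=1$ and the capacity is $1/n$ for every $q$. So for fixed $M\ge1$ and $D$, only finitely many $K$ are exceptional. For $M=0$ our criterion reads $r\mid D$, so the sufficient condition of [6] is also necessary. We do not determine the capacity in general when $\tau r>T$ and $D\ge5M$.

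### B. JPC-SI and JPC-CSI

Define
$$s\triangleq\Big\lfloor\frac MD\Big\rfloor+1,\qquad \Delta_0\triangleq\Big\lceil\frac{K-T}{s}\Big\rceil+1,\qquad\gamma\triangleq\frac1{5T^2}.$$
Here $\Delta_0$ is the download cost of PC-IA [2]. Implied constants and the threshold $K_0$ depend only on $M$ and $D$.

**Theorem 3.** *For fixed $M,D$ and every $q$,*
$$\frac Ks-O(K^{1-\gamma})\le\Delta_{\text{JPC-SI}}\le\Delta_{\text{JPC-CSI}}\le\frac Ks+T .$$

**Theorem 4.** *Let $D\ge2$ divide $M$, and let $K\ge K_0$. Then $\Delta_{\text{JPC-SI}}\ge\Delta_0$ for every $q$, with equality if $q\ge\lceil K/s\rceil$. If $s\mid K$ and $q\ge K/s$, then also $\Delta_{\text{JPC-CSI}}=\Delta_0$.*

**Theorem 5.** *Let $D\ge2$ divide $M$, and let $M\ge2D$. If $K\ge K_0$ and $K\equiv-1\pmod s$, then $\Delta_{\text{JPC-CSI}}\ge\Delta_0+\frac12$ for every $q$.*

**Theorem 6.** *Let $1\le M<D$ and $K\ge M(D+1)$. Then*
$$\Delta_{\text{JPC-CSI}}\le K-M\Big\lfloor\log_q\frac{K}{M(D+1)}\Big\rfloor .$$

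These theorems are proved in Section V.

**Remark 3.** For $q\ge\lceil K/s\rceil$, Theorems 4 and 5 disprove the conjecture in [1, Remark 6], for both linear and nonlinear protocols.

**Remark 4.** If $1\le M<D$, then $\Delta_0=K-T+1$. For fixed $q$, Theorem 6 beats this by an amount that grows with $K$. So the bound discussed in [1, Remark 5] is asymptotically tight but not always exact. Our exact converses need $D\mid M$ and large $K$, and we have not optimized $K_0$.

## IV. Proofs of Theorems 1 and 2

### A. Converse

Since $(n-1)T<K$, a chain of length $n$ always exists. Lemma 1 then gives the bound $\Delta\ge n$ of [1]. The lower bound in Theorem 1(b) follows from the next lemma.

**Lemma 3.** *If $\tau r>T$, every query of an IPC-SI protocol admits a chain of length $n+1$.*

*Proof:* If $n=1$ then $r=T$ and $\tau=1$, so we have $n\ge2$. Let $t=\lfloor T/r\rfloor$. Then $1\le t<\tau$, so
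$$t\,(r+(n-1)M)<D,\qquad T<(t+1)r.\tag{2}$$
Hence $tr+M<D<(t+1)r-M$, which gives $r>2M$.

Suppose there is no chain of length $n+1$. Then every chain of length $n$ covers $\mathcal K$. Fix one, $(W_1,E_1),\dots,(W_n,E_n)$, and let
$$P_a\triangleq\mathcal K\setminus\bigcup_{b\ne a}E_b\subseteq E_a .$$
We have $|P_a|\ge r>2M$, so $W_a$ meets $P_a$. Thus these pairs form a chain in any order.

Define the *type* of a feasible pair $(W,E)$ to be $\{a:W\cap P_a\neq\emptyset\}$. We use three facts.

* **(F1)** If $a$ is in the type of $(W,E)$, replacing $E_a$ by $E$ preserves the cover. Indeed, the other $n-1$ pairs followed by $(W,E)$ form a chain. In particular $P_a\subseteq E$, so $|P_a\setminus W|\le M$.
* **(F2)** If $a$ is not in the type of $(W,E)$, then $|P_a\cap E|\le M$.
* **(F3)** Suppose $a$ is in the type of $(W,E)$, and $b$ is in the type of $(W',E')$ but not in that of $(W,E)$. Then replacing $E_a,E_b$ by $E,E'$ preserves the cover. Indeed, $W'$ meets $P_b\setminus E$ by (F1), (F2) and $|P_b|>2M$. So the other $n-2$ pairs, followed by $(W,E)$ and $(W',E')$, form a chain.

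*Restricting the types.* Up to relabeling, consider three configurations.

1. The type of $(W,E)$ contains $\{1,2,3\}$. By (F1), any three of $E_1,E_2,E_3,E$, together with $E_4,\dots,E_n$, cover $\mathcal K$.
2. The types of $(W,E)$ and $(W',E')$ are $\{1,2\}$ and $\{2,3\}$. By (F1) and (F3), any three of $E_1,E_3,E,E'$, together with $E_4,\dots,E_n$, cover $\mathcal K$.
3. These types are $\{1,2\}$ and $\{3,4\}$. By (F1) and (F3), any two of $E_1,E_2,E$ and any two of $E_3,E_4,E'$, together with $E_5,\dots,E_n$, cover $\mathcal K$.

In the first two configurations, each index outside $E_4\cup\dots\cup E_n$ lies in at least two of the four listed sets. Hence $K\le(n-3)T+2T$. In the third, each index outside $E_5\cup\dots\cup E_n$ lies in at least two of the six listed sets, so $K\le(n-4)T+3T$. Both bounds contradict $K>(n-1)T$. After relabeling, every type therefore has at most one element or equals $\{1,2\}$.

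*Active pairs.* Let $\Omega=\mathcal K\setminus(E_3\cup\dots\cup E_n)$, so that $|\Omega|\ge T+r$. Call $(W,E)$ *active* if $W$ meets $\Omega$. Its *residual* $N=\Omega\setminus E$ has at least $r$ elements. The pairs $(W_1,E_1)$ and $(W_2,E_2)$ are active, with residuals $P_2$ and $P_1$. For active pairs $(W,E)$ and $(W',E')$ with residuals $N$ and $N'$,
$$W'\cap N\ne\emptyset\ \Longrightarrow\ N\cap N'=\emptyset .\tag{3}$$
This holds because pairs $3,\dots,n$, followed by these two, then form a chain of length $n$.

The type of an active pair meets $\{1,2\}$. Otherwise, by (F2), its residual $N$ contains all but at most $M$ elements of each of $P_1$ and $P_2$. Since $r>2M$, the set $N$ then meets both $W_1$ and $P_2$, contradicting (3). So the type of an active pair is contained in $\{1,2\}$.

It follows that the event "the user's pair is active" and the events $\{\mathbf W\cap P_a\ne\emptyset\}$, $3\le a\le n$, are pairwise disjoint. By privacy, each of the latter has probability at least $D/K$. Thus
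$$\Pr(\text{active})\le1-(n-2)D/K.\tag{4}$$

*Counting.* Take a largest collection of active pairs with pairwise disjoint residuals $N^{(1)},\dots,N^{(b)}$. Then $b\ge2$. The set $E$ of the first pair contains $N^{(2)},\dots,N^{(b)}$, so $(b-1)r\le T$ and $b-1\le t$.

Choose $x_l\in N^{(l)}$ for each $l$. By maximality, the residual of any active pair $(W,E)$ meets some $N^{(l)}$, and then $x_l\notin W$ by (3). For an inactive pair, $W$ contains no $x_l$. Taking expectations and using (4),
$$\frac{bD}{K}=\mathbb E\,|\mathbf W\cap\{x_1,\dots,x_b\}|\le(b-1)\Big(1-\frac{(n-2)D}{K}\Big).$$
This rearranges to $D\le(b-1)(K-(n-1)D)$. Since $b-1\le t$, it contradicts (2). ∎

### B. Achievability

For $n=1$, apply Lemma 2 to the all-ones vector with $\mathbf W_0$ uniform. Now let $n\ge2$. As in [6], we combine separate parts with one jointly coded group. In our construction the group has a cyclic zero pattern, and the demand is placed non-uniformly inside each codeword.

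Let $K'>T$ and $c>a\ge1$ be integers with $q\ge c$ and
$$(n-2)D\le K-K'\le(n-2)T,\qquad c\Big\lceil\frac{K'-T}{a}\Big\rceil\le K',\qquad cD\le(c-a)K'.\tag{5}$$

**Cyclic Partition-and-Code Protocol.** Apply Lemma 2 to the following code and random pair.

*The code.* Write $K'-T$ as a sum of $\lceil(K'-T)/a\rceil$ integers from $\{1,\dots,a\}$. For each summand $e$, label $c$ new coordinates among $1,\dots,K'$ with the $c$ cyclic intervals of length $e$ in $\mathbb Z_c$. There is room for this by (5). Give the remaining coordinates up to $K'$ the empty label. Let $\Lambda_i$ be the label of coordinate $i$, and put $d_i=c-|\Lambda_i|\ge c-a$.

Choose distinct $\omega_j\in\mathbb F_q$ for $j\in\mathbb Z_c$, and define
$$y^{(j)}_i=\prod_{z\in\Lambda_i}(\omega_j-\omega_z)\quad(i\le K'),\qquad y^{(j)}_i=0\quad(i>K').$$
Split the last $K-K'$ coordinates into $n-2$ parts with sizes between $D$ and $T$. For each part, fix a vector in $\mathbb F_q^K$ of weight $T$ whose support contains that part. The code is the span of these vectors and the $y^{(j)}$.

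*The random pair.* Each part $P$ is selected with probability $|P|/K$. In that case $\mathbf y$ is its vector and $\mathbf W_0$ is a uniform $D$-subset of $P$. With the remaining probability $K'/K$, take $\mathbf y=y^{(j)}$ for a uniform $j$. Then draw a $D$-subset $\mathbf W_0$ of its support that contains each $i$ in the support with probability $cD/(K'd_i)$.

**Lemma 4.** *Under (5), this protocol is well defined and shows that $\Delta_{\text{IPC-CSI}}\le n-1+a$.*

*Proof:* Each coordinate of $y^{(j)}$ is a polynomial in $\omega_j$ of degree at most $a$. So the $y^{(j)}$ span at most $a+1$ dimensions, and the code has dimension at most $n-1+a$. Each $j$ lies in exactly $K'-T$ labels, so $y^{(j)}$ has weight $T$.

The prescribed probabilities are at most $1$ by (5). By cyclic symmetry, the sum of $1/d_i$ over the support of $y^{(j)}$ does not depend on $j$. Its total over all $j$ is $K'$, so it equals $K'/c$. Hence the prescribed probabilities sum to $D$. Every vector in $[0,1]^T$ with sum $D$ is a convex combination of indicator vectors of $D$-sets, so the required draw exists.

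Finally, a coordinate $i\le K'$ lies in $\mathbf W_0$ with probability
$$\frac{K'}K\cdot\frac{d_i}c\cdot\frac{cD}{K'd_i}=\frac DK .$$
A coordinate in a part $P$ does so with probability $\frac{|P|}K\cdot\frac D{|P|}=\frac DK$. ∎

*Proof of Theorem 1(a):* Take $a=1$, $c=\tau+1$ and $K'=\max\{T+r,\ D+\lceil D/\tau\rceil\}$. The definition of $\tau$ gives $\lceil D/\tau\rceil\le K-(n-1)D$, and the first condition of (5) follows. The third holds because $K'\ge D+D/\tau$.

The second condition says $\tau(K'-T)\le T$. If $K'=T+r$, this is the hypothesis. Otherwise $M\ge1$, since $M=0$ gives $\lceil D/\tau\rceil\le r$. Then $\tau(K'-T)\le\tau(\lceil D/\tau\rceil-1)<D\le T$. ∎

*Proof of Theorem 1(b):* Only the upper bound remains. Put $e=\lfloor M/2\rfloor+1$, $K'=T+r$, $a=\lceil r/e\rceil$ and $c=\lfloor K'/e\rfloor\le K$. The first two conditions of (5) hold, since $\lceil r/a\rceil\le e$. Also
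$$ec(r+M)\ge(K'-e+1)(r+M)\ge K'(r+M-e+1)\ge K'(r+e-1)\ge eaK' .$$
Since $r+M=K'-D$, this is the third condition, and it implies $c>a$. ∎

*Proof of Theorem 1(c):* If $\tau r>T$, then (2) gives $t(r+M)\le D-1$ and $T+1\le(t+1)r$. Eliminating $r$,
$$D\ge t(t+2)M+2t+1\ge3M+3.\tag{6}$$
Conversely, let $D\ge3M+3$ and $K=2D-1$. Then $n=2$, $r=D-M-1$ and $\tau=2$, so $\tau r>T$. ∎

*Proof of Theorem 2:* Since $D<5M$, we have $\tau\le5<q$. So Theorem 1(a) covers the case $\tau r\le T$.

Let $\tau r>T$. By (6), $t=1$, so (2) gives $T/2<r\le D-M-1$. Take $a=2$, $c=5$ and $K'=T+r$. From $D\le5M-1$ we get $3r\le2T-4$, and $3r\le2T-5$ when $r$ is odd. Thus $5\lceil r/2\rceil\le K'$. Also $3K'>9T/2\ge5D$. So (5) holds, and Lemmas 3 and 4 give $\Delta=n+1$. ∎

## V. Proofs of Theorems 3–6

### A. Converse

Fix a query of a JPC-SI or JPC-CSI protocol, and let $K$ be large in terms of $M$ and $D$. By joint privacy, every $D$-set $W$ belongs to a feasible pair. Fix one such pair $(W,E(W))$ for each $W$, and put $\mathcal F_i=\{E(W):i\in W\}$.

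A *step* enlarges a set $B$ to a set $B'$ such that $W\not\subseteq B$ and $E(W)\subseteq B'$ for some $W$. Consecutive steps give a chain, so a sequence of steps has length at most $h$. We will find a small starting set from which steps adding at most $s$ indices each reach $\mathcal K$.

The method combines passing to sunflower kernels, as in [11], with random sampling, as in lower bounds for locally decodable codes [12], [13]. A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, its *kernel*. The Erdős–Rado lemma [10] states that a family of more than $j!\,b^j$ sets of size $j$ contains a sunflower with $b+1$ members.

**Cores.** Let $\lambda=\lceil K^{1/(4T)}\rceil$. Call $C\subseteq\mathcal K$ *$i$-robust* if every subset of $\mathcal K\setminus C$ of size at most $\lambda T$ is disjoint from some member of $\mathcal F_i$. A *core* of $i$ is an inclusion-minimal $i$-robust set of size at most $T$. Every member of $\mathcal F_i$ is $i$-robust, so it contains a core of $i$. Every core of $i$ contains $i$.

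No $\lambda T+1$ cores of $i$ form a sunflower. If they did, any set of size at most $\lambda T$ that avoids the kernel would avoid one of these cores. The kernel would then be $i$-robust, contradicting minimality. So $i$ has $O(\lambda^T)=O(K^{1/4})$ cores, and their union $R_i$ has size $O(K^{1/4})$.

Let $J$ be the set of indices that lie in more than $\sqrt K$ of the sets $R_i$. Then $|J|=O(K^{3/4})$. Call distinct $i,i'$ *adjacent* if $R_i\cap R_{i'}\not\subseteq J$. This graph has maximum degree $O(K^{3/4})$. Below, "independent set" refers to this graph.

**Lemma 5.** *There is a set $B_0\supseteq J$ of size $O(K^{1-\gamma})$ with the following properties.*

*(i) If $B\supseteq B_0$, $i\notin B$ and $C$ is a core of $i$, then $B\to B\cup C$ is a step.*

*(ii) Every $i\notin B_0$ has a core $C$ with $|C\setminus B_0|\le s$.*

*Proof:* Let $C$ be a core of $i$. Using robustness repeatedly, choose $E_1,\dots,E_\lambda\in\mathcal F_i$, not necessarily distinct, with the sets $E_l\setminus C$ pairwise disjoint. Let $\Sigma$ contain each index independently with probability $K^{-\gamma}$. The probability that $\Sigma$ contains none of the sets $E_l\setminus C$ is at most
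$$(1-K^{-\gamma T})^\lambda\le\exp(-K^{1/(20T)}).$$
There are $O(K^{5/4})$ pairs $(i,C)$. By the union bound and Markov's inequality, we can fix $\Sigma$ with $|\Sigma|\le2K^{1-\gamma}$ such that, for every such pair, $C\cup\Sigma$ contains a member of $\mathcal F_i$. This gives (i) whenever $B_0\supseteq\Sigma$.

Call $i$ *heavy* if each of its cores has more than $s$ indices outside $J$. If $D$ heavy indices formed an independent set $W$, we would have $|E(W)|\ge D(s+1)>T$. By the degree bound, there are therefore only $O(K^{3/4})$ heavy indices. Let $B_0$ consist of $\Sigma$, $J$ and the heavy indices. ∎

*Proof of the lower bound in Theorem 3:* By Lemma 5, steps adding at most $s$ indices each lead from $B_0$ to $\mathcal K$. Hence $K\le|B_0|+sh$. ∎

For the exact results, we show that a query with $h\le K/s$ must look like a partition on almost all of $\mathcal K$.

**Lemma 6.** *Let $D\ge2$, $T=sD$ and $h\le K/s$. There is a set $G\subseteq\mathcal K\setminus J$ with $K-|G|=O(K^{1-\gamma})$, partitioned into blocks of size $s$, with the following properties.*

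*(i) Every core $C$ of an index $i\in G$ has $|C\cap G|\ge s$. If equality holds, then $C\cap G$ is the block of $i$.*

*(ii) If $G'$ is a union of blocks with $|G'|\ge K/2$, then there is a chain of length $|G'|/s-D+1$ whose sets all lie in $G'$.*

*Proof:* A *saving* is either one step that adds at most $s-1$ indices, or two consecutive steps that add at most $2s-1$ in total. Starting from $B_0$, perform savings as long as possible. Suppose $\nu$ savings lead to the set $B_1$. Continuing to $\mathcal K$ by Lemma 5 gives $K\le|B_0|+sh-\nu$. Thus $\nu\le|B_0|$ and $|B_1|\le2s|B_0|$. Put $G=\mathcal K\setminus B_1$.

No saving is available from $B_1$, so every core $C$ of $i\in G$ has $|C\cap G|\ge s$. When equality holds, call $C\cap G$ a *tight set* of $i$. Each $i\in G$ has one, by Lemma 5(ii).

If tight sets $F$ of $i$ and $F'$ of $i'$ intersect, then $i'\in F$. Otherwise, adding $F$ and then $F'$ would be a saving. By symmetry, $i\in F'$.

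Now let $F$ be a tight set of $i$, let $i',i''\in F$, and let $F',F''$ be tight sets of $i',i''$. Both meet $F$, so both contain $i$. They therefore intersect, which gives $i''\in F'$. Since $i''\in F$ was arbitrary, $F'=F$. So the tight sets partition $G$, and (i) holds.

For (ii), let $W\subseteq G$ be an independent $D$-set. Then $E(W)$ contains a core of each member of $W$, and these cores are disjoint within $G$. Since $|E(W)|=sD$, part (i) shows that $E(W)$ is exactly the union of the blocks of the members of $W$.

Choose an independent $(D-1)$-set $I\subseteq G'$ and start from the union of its $D-1$ distinct blocks. While some uncovered $i\in G'$ has no neighbor in $I$, the set $W=I\cup\{i\}$ gives a step that adds exactly the block of $i$. After this, only $O(K^{3/4})$ indices of $G'$ are uncovered. For each remaining uncovered $i$, the degree bound lets us choose $D-1$ covered indices that form an independent set with $i$. The resulting step again adds exactly one block. In total there are $|G'|/s-(D-1)$ steps. ∎

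*Proof of the lower bound in Theorem 4:* Here $T=sD$ and $\Delta_0=\lceil K/s\rceil-D+1<K/s$. We may therefore assume $h\le K/s$ and apply Lemma 6.

Let $I\subseteq G$ be an independent $(D-1)$-set, and put $R_I=\bigcup_{i\in I}R_i$. For $x\notin G$, the set $E(I\cup\{x\})$ contains a core of each member of $I$. These cores cover at least $(D-1)s$ indices of $G\cap R_I$. Hence
$$|E(I\cup\{x\})\setminus(G\cap R_I)|\le s.\tag{7}$$
Choose $x_l\notin G\cup E_1\cup\dots\cup E_{l-1}$ and set $E_l=E(I\cup\{x_l\})$, repeating until $\mathcal K\setminus G$ is covered. Call this sequence of pairs a *completion*. It can be appended to any chain that lies in $G$. By (7), its length is at least $\lceil(K-|G|)/s\rceil$. Together with Lemma 6(ii) for $G'=G$, this gives a chain of length at least $\Delta_0$. ∎

The next inequality is the only place where a converse uses that the side information is coded.

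**Lemma 7.** *In a CSI protocol, let $(W,E)$ be feasible. Let $p\in W$, let $p',i\in E\setminus W$ be distinct, and let $j\notin E$. Then*
$$g(\{p,p'\})+g(\{i,j\})\ge3.$$

*Proof:* Fix coefficients that occur together with this pair and query. Condition throughout on the messages outside $\{p,p',i,j\}$, and measure entropy in units of $L$. Then $\mathbf X_p$ is a function of $(\mathbf A,\mathbf Y)$. Since $u_i\ne0$, the variable $\mathbf Y$ is independent of $(\mathbf X_p,\mathbf X_{p'})$, and together with them it determines $\mathbf X_i$. Thus
$$\begin{aligned}
g(\{p,p',i,j\})&\ge H(\mathbf A\mid\mathbf Y)=1+H(\mathbf A\mid\mathbf Y,\mathbf X_p)\\
&=1+I(\mathbf A;\mathbf X_{p'}\mid\mathbf Y,\mathbf X_p)+g(\{j\})\\
&\ge2+I(\mathbf A;\mathbf X_{p'}\mid\mathbf X_p)\\
&=2+g(\{p',i,j\})-g(\{i,j\}).
\end{aligned}$$
By submodularity, $g(\{p,p',i,j\})-g(\{p',i,j\})\le g(\{p,p'\})-1$. The two inequalities give the claim. ∎

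*Proof of Theorem 5:* Here $s\ge3$. Suppose some query has $h<\Delta_0+\frac12$. Then $h<K/s$, so Lemma 6 applies.

Call a set $F$ *aligned* if $g(F)<\frac32$. Singletons are aligned. By Lemma 1, so is any set avoided by a chain of length $\Delta_0-1$. We will partition $\mathcal K$ into aligned sets.

*Outside $G$.* No chain is longer than $\Delta_0$, so every completion has length exactly $b=(K+1-|G|)/s$. The sets $F_l=E_l\setminus G$ have size at most $s$, and their union has size $bs-1$. This leaves two possibilities.

* **(α)** All $F_l$ have size $s$, and they are disjoint except that two of them share one index.
* **(β)** The $F_l$ are disjoint, one has size $s-1$, and the others have size $s$.

Deleting the $l$th pair of the completion from the chain of length $\Delta_0$ shows that the indices lying only in $F_l$ form an aligned set. So $\mathcal K\setminus G$ splits into aligned parts. These have size $s$, except for parts of sizes $s-1,s-1,1$ in case (α), and one part of size $s-1$ in case (β).

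*Inside $G$.* Take any one or two blocks. Since $G\cap J=\emptyset$, at most $2s\sqrt K$ of the sets $R_i$ meet them. So we can choose $I$ with $R_I$ disjoint from these blocks. By (7), a completion for $I$ contains no index of these blocks in case (α), and at most one index in total in case (β).

For each chosen block $P$, append this completion to the chain given by Lemma 6(ii) for $G\setminus P$. The result has length $\Delta_0-1$. So $P$ is aligned once that possible single index is removed.

It follows that at most one block is not aligned. If there is such a block, it splits into aligned parts of sizes $s-1$ and $1$, and its completion is of type (β). In that case we use this completion to partition $\mathcal K\setminus G$.

In all cases, $\mathcal K$ is partitioned into aligned parts. The parts whose size differs from $s$ are either one part of size $s-1$, or three parts of sizes $s-1,s-1,1$.

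*The contradiction.* Since $D\ge2$, we can choose a $D$-set $W$ that meets every part of size $s-1$ and meets no part twice. Let $E=E(W)$. By (1), $g(\{w,j\})=2$ whenever $w\in W$ and $j\notin E$. So every part that meets $W$ lies in $E$.

If $E$ were a union of parts, then $|E|\equiv-1$ or $-2\pmod s$. This is impossible because $|E|=sD$ and $s\ge3$. So some part, necessarily disjoint from $W$, contains indices $i\in E$ and $j\notin E$.

Take $p\in W$ in a part of size $s-1\ge2$, and another index $p'$ of that part. Then $p'$ and $i$ are distinct elements of $E\setminus W$. Both $\{p,p'\}$ and $\{i,j\}$ are aligned, which contradicts Lemma 7. ∎

### B. Achievability

By Lemma 2, it suffices to give a code in which every $D$-set $W$ lies in the support of a codeword of weight $T$ (at most $T$ for SI).

*Theorem 3.* Partition $\mathcal K$ into $T$ singletons and $\lceil(K-T)/s\rceil$ parts of size at most $s$. Take the span of their indicator vectors, which has dimension at most $K/s+T$. The parts meeting $W$ have total size at most $sD\le T$. Adding unused singletons brings the weight to exactly $T$. ∎

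*Theorem 4.* This rate is due to [2] for SI and to [1] for CSI, and we include a short proof. Partition $\mathcal K$ into $n'=\lceil K/s\rceil$ parts of size at most $s$, and assign distinct elements of $\mathbb F_q$ to the parts. Evaluate the polynomials of degree at most $n'-D$ at these elements, repeating each value across its part. This code has dimension $\Delta_0$. Any union of $D$ parts is the support of a codeword, and $W$ lies in such a union. The weight is at most $T$, and it equals $T$ if $s\mid K$. ∎

*Theorem 6.* We use a parity-check matrix of Hamming type. Let $m=\lfloor\log_q(K/(M(D+1)))\rfloor$, and write $\mathbb F_q^{Mm}=V_1\oplus\dots\oplus V_M$ with $\dim V_l=m$. For each $l$ and each $z\in V_l$, including $z=0$, reserve $D+1$ columns equal to $z$. Fill the remaining columns with zeros. The kernel of this matrix has dimension $K-Mm$.

Given $W$, write the negative of the sum of its columns as $z_1+\dots+z_M$ with $z_l\in V_l$. For each $l$, choose a column outside $W$ that is reserved for $(l,z_l)$. These $M$ columns and those of $W$ sum to zero, so they give a codeword of weight $T$. ∎

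## VI. Examples

### A. Individual Privacy

**Example 1.** Let $(K,M,D)=(11,1,6)$, so that $n=2$, $r=4$ and $\tau=2$. The formula of [1] gives capacity $1/2$, but its protocol has $\beta=-4/11$.

If there were no chain of length $3$, the proof of Lemma 3 would give two indices that never both lie in $\mathbf W$. Each must lie in $\mathbf W$ with probability $6/11$, which is impossible. So the rate is at most $1/3$.

To attain this rate for $q\ge5$, arrange ten coordinates in five pairs around a cycle and leave one coordinate over. Each of the five vectors $y^{(j)}$ vanishes on two consecutive pairs. The set $\mathbf W_0$ contains each of the six other paired coordinates with probability $10/11$, and the leftover coordinate with probability $6/11$. Since $\frac35\cdot\frac{10}{11}=\frac6{11}$, individual privacy holds.

**Example 2.** Let $(K,M,D)=(7,1,4)$. The protocol of [1] has $\beta=-2/7$. However, $\tau r=4\le5$, so the capacity is $1/2$ for $q\ge3$. Our code uses three pairs and one leftover coordinate, and each $y^{(j)}$ vanishes on one pair. The inclusion probabilities are $6/7$ for paired coordinates and $4/7$ for the leftover one.

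### B. Joint Privacy

**Example 3.** Let $D=2$, let $K$ be large, and let $q\ge K$. For $M=2$, the capacity of JPC-SI is exactly $(\lceil K/2\rceil-1)^{-1}$. For $M=4$, it is exactly $(\lceil K/3\rceil-1)^{-1}$. In the latter case, coded side information attains the same capacity when $3\mid K$. When $K\equiv2\pmod3$, it requires at least half a message of additional download.
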